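\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\CFB}{\mathcal{C}_{\mathrm{FB}}}
\newcommand{\CEnh}{\mathcal{C}_{\mathrm{Enh}}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{No Finite Feedback Rate Attains the Perfect-Feedback Capacity of the Two-User Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a closed-form outer bound and two coding schemes for the two-user scalar Gaussian broadcast channel with independent noises and noiseless feedback links of $r_1$ and $r_2$ nats per channel use. The outer bound is tight both without feedback and with perfect feedback. For fixed power and noise variances, the sum-capacity falls short of its perfect-feedback value by $\Theta(e^{-2\min\{r_1,r_2\}})$. Hence neither finite-rate feedback nor perfect feedback from only one receiver attains this value. At small feedback rates, the gain over the no-feedback sum-capacity is $\Theta(\sqrt{r_1+r_2})$ if the noise variances are equal, and $O(r_1+r_2)$ otherwise.
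\end{abstract}

\section{Introduction}
We ask how the capacity of a broadcast channel (BC) depends on the rates of its feedback links. Feedback is useless on physically degraded BCs \cite{elgamal}. It enlarges the capacity region of the Gaussian BC with independent noises \cite{ozarow}, even when it comes from one receiver \cite{bhaskaran}. Linear schemes for perfect feedback are studied in \cite{elia,belhadj}, the high-SNR sum-capacity in \cite{gastpar}, and passive noisy feedback in \cite{vp,ravi}.

Wu and Wigger \cite{wu13} showed that a feedback link of any positive rate enlarges the capacity region of a large class of strictly less-noisy BCs. Their journal paper \cite{wu16} also covers Gaussian BCs with unequal noise variances. They compare their rates with the outer bound of Ozarow and Leung \cite{ozarow}, in which one receiver sees both outputs. That bound does not depend on the feedback rates. It therefore does not say how many feedback bits are needed to collect the whole gain, or how much the first few bits are worth.

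In this paper we study these two questions for the two-user scalar Gaussian BC with independent noises. Our main result is an outer bound that depends on the feedback rates $r_1,r_2$. It moves continuously from the no-feedback capacity region to the Ozarow--Leung region. We also give a scheme that approaches the latter region, and the two bounds have the same exponent: the loss in sum-capacity is of order $e^{-2\min\{r_1,r_2\}}$. For equal noise variances, a case not covered by the strictness conditions of \cite{wu13,wu16}, a second scheme shows that the gain at small rates is of order $\sqrt{r_1+r_2}$. The outer bound matches this order too. The constants depend on the channel, and we do not determine the exact capacity at finite positive feedback rates.

The first question is a feedback analogue of Cover's question on the relay channel, answered in \cite{wbo} and refined in \cite{bai,egn}. Our converse builds on Sato's idea of changing the joint law of the outputs while keeping their marginals \cite{sato}. With feedback this cannot be done on the channel, so we do it on the output sequences of a given code. The tools are an information-constrained coupling inequality in the spirit of \cite{bai,aras} and Gaussian transport maps as in \cite{rioul}. Our schemes use Schalkwijk--Kailath recursions \cite{sk,elia}, common update messages \cite{shayevitz,wu16}, and a real-valued version of the modulo sum used on erasure BCs \cite{georgiadis}.

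We use the following notation. Logarithms are natural, and $A^n=(A_1,\ldots,A_n)$. The $\mathcal N(0,v)$ density is $\phi_v$, with $\phi:=\phi_1$, and $\Phi$ is the standard normal distribution function. The indices $j,k$ always satisfy $\{j,k\}=\{1,2\}$.

\section{Channel model}
At time $t\in\{1,\ldots,n\}$, Receiver $k$ observes
\begin{equation}
Y_{k,t}=X_t+Z_{k,t},
\end{equation}
where the $Z_{k,t}\sim\mathcal N(0,N_k)$ are all independent and $N_1,N_2>0$. It then sends the transmitter a symbol $V_{k,t}\in\mathcal V_{k,t}$, which is a function of $Y_k^t$. The feedback links are noiseless and satisfy
\begin{equation}
|\mathcal V_{k,1}|\cdots|\mathcal V_{k,n}|\le e^{nr_k}.
\end{equation}
The value $r_k=\infty$ denotes perfect feedback, $V_{k,t}=Y_{k,t}$.

The messages $M_k$ are independent and uniform over sets $\mathcal M_k$ of size $\lfloor e^{nR_k}\rfloor$. The input $X_t$ is a function of $M:=(M_1,M_2)$ and $(V_1^{t-1},V_2^{t-1})$, and $\sum_t\E X_t^2\le nP$ with $P>0$. Receiver $k$ computes a guess $\hat M_k$ from $Y_k^n$. The capacity region $\CFB(r_1,r_2)$ is the closure of the set of pairs $R=(R_1,R_2)$ for which the error probability can be made to vanish. Its largest sum-rate is $C_\Sigma(r_1,r_2)$. The no-feedback region is known \cite{bergmans}, and $C_\Sigma(0,0)=\max_k C_k$ with $C_k:=\frac12\log(1+P/N_k)$.

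Let $N_0:=(1/N_1+1/N_2)^{-1}$. If Receiver $k$ is given both outputs, the capacity region of the resulting \emph{enhanced BC} \cite{ozarow} consists of the pairs with
\[
e^{2R_j}\le\frac{P+N_j}{s+N_j},\qquad e^{2R_k}\le 1+\frac{s}{N_0}
\]
for some $s\in[0,P]$. Eliminating $s$ gives $\Pi_j(R)\le P$, where
\begin{align}
\Pi_j(R):={}&N_0\big(e^{2(R_1+R_2)}-1\big)\nonumber\\
&+(N_j-N_0)\big(e^{2R_j}-1\big).
\end{align}
These functions are convex and vanish at the origin. The Ozarow--Leung region is
\[
\CEnh(P,N_1,N_2):=\{R\ge0:\ \Pi_1(R)\le P,\ \Pi_2(R)\le P\}.
\]
We write $\CEnh$ when the arguments are those of the channel.

\section{Main Results}

\begin{Theorem}\label{th:outer}
Let $r_1,r_2\in[0,\infty]$ and $R\in\CFB(r_1,r_2)$. For either choice of $(j,k)$ define
\begin{align}
s&:=(P+N_j)e^{-2R_j}-N_j,\qquad g_i:=s/N_i,\\
w_k&:=\exp\Big(-r_k-\min\big\{r_j,\arsinh\sqrt{P/N_k}\big\}\Big).\label{eq:w}
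\end{align}
Then $s\ge0$ and $e^{2R_k}\le\Gamma$, where $\Gamma$ is the larger root of
\begin{equation}\label{eq:Gamma}
(1+g_1+g_2-\Gamma)(\Gamma-w_k^2)=w_k^2\,g_1g_2 .
\end{equation}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:outer}.
\end{proof}

\begin{Remark}\label{rem:ends}
At $\Gamma=1+\max\{g_1,g_2\}$ the left side of \eqref{eq:Gamma} is at least the right side. So the roots are real, and
\begin{equation}\label{eq:range}
1+\max\{g_1,g_2\}\le\Gamma\le1+g_1+g_2 .
\end{equation}
For $r_1=r_2=0$ the lower end is attained, and the theorem gives the no-feedback capacity region. For $r_1=r_2=\infty$ the upper end is attained, and it gives $\CEnh$.
\end{Remark}

\begin{Corollary}\label{cor:power}
Every $R\in\CFB(r_1,r_2)$ satisfies, for either $(j,k)$,
\begin{equation}
P-\Pi_j(R)\ge w_k^2\,\frac{N_0^3}{N_1N_2}\,e^{2R_j}\frac{(e^{2R_k}-1)^2}{e^{2R_k}} .
\end{equation}
\end{Corollary}
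\begin{proof}
We have $P-\Pi_j(R)=N_0e^{2R_j}(1+g_1+g_2-e^{2R_k})$. By \eqref{eq:Gamma} and \eqref{eq:range}, the last factor is at least $w_k^2g_1g_2/(1+g_1+g_2)$. This expression increases with $s$, and $s\ge N_0(e^{2R_k}-1)$.
\end{proof}

Note that $w_k>0$ whenever $r_k<\infty$, even if Receiver $j$ has perfect feedback.

\begin{Theorem}\label{th:inner}
For $r_1,r_2\in(0,\infty]$,
\begin{equation}
\CFB(r_1,r_2)\supseteq\CEnh\Big(P,\frac{N_1}{1-e^{-2r_1}},\frac{N_2}{1-e^{-2r_2}}\Big).
\end{equation}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:inner}.
\end{proof}

\begin{Corollary}\label{cor:scale}
For $r:=\min\{r_1,r_2\}$,
\begin{equation}
(1-e^{-2r})\,\CEnh\subseteq\CFB(r_1,r_2)\subseteq\CEnh .
\end{equation}
\end{Corollary}
\begin{proof}
Use both links at rate $r$. Dividing both noise variances by $\lambda=1-e^{-2r}$ is equivalent to multiplying $P$ by $\lambda$, and $\Pi_j(\lambda R)\le\lambda\Pi_j(R)$. The second inclusion follows from Corollary~\ref{cor:power}.
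\end{proof}

In particular, $\CEnh$ is the perfect-feedback benchmark. The next theorem shows that the exponent in Corollary~\ref{cor:scale} cannot be improved.

\begin{Theorem}\label{th:large}
Fix $P,N_1,N_2$.
\begin{enumerate}
\item There is a $c_0>0$ such that for all $r_1,r_2\in[0,\infty]$, with $r=\min\{r_1,r_2\}$,
\begin{equation}
c_0e^{-2r}\le1-\frac{C_\Sigma(r_1,r_2)}{C_\Sigma(\infty,\infty)}\le e^{-2r}.
\end{equation}
\item Let $R$ be a boundary point of $\CEnh$ with $R_1,R_2>0$, and let $\lambda(r)$ be the largest $\lambda$ with $\lambda R\in\CFB(r,r)$. There is a $c_R>0$ such that for all $r\ge0$,
\begin{equation}
c_Re^{-2r}\le1-\lambda(r)\le e^{-2r}.
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:large}.
\end{proof}

\begin{Theorem}\label{th:small}
Fix $P,N_1,N_2$ and let $r_1+r_2\to0$. The gain $C_\Sigma(r_1,r_2)-C_\Sigma(0,0)$ is
\begin{enumerate}
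\item $\Theta(\sqrt{r_1+r_2})$ if $N_1=N_2$;
\item $O(r_1+r_2)$ if $N_1\ne N_2$, and $\Theta(r_1+r_2)$ if in addition $r_1=r_2$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:small}.
\end{proof}

\begin{Example}
Let $P=10$ and $N_1=N_2=1$. By convexity and symmetry, the sum-capacity for $r_1=r_2$ is attained at $R_1=R_2$. We have $C_\Sigma(0,0)\approx1.199$ and $C_\Sigma(\infty,\infty)\approx1.439$. Theorem~\ref{th:outer} gives $C_\Sigma(0.01,0.01)\le1.273$, and Theorem~\ref{th:inner} gives $C_\Sigma(2,2)\ge1.429$.
\end{Example}

\section{Proof of Theorem \ref{th:outer}}\label{sec:outer}
We change the joint law of the two output sequences without changing what either receiver sees. The change makes the outputs more alike, which tightens the enhanced-channel bound. The feedback rates determine how much room there is for such a change.

\subsection{Two lemmas}
The derivative bound in the first lemma is a one-dimensional case of Caffarelli's contraction theorem \cite{caffarelli}.

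\begin{Lemma}\label{lem:gauss}
Let $Y=X+Z$, where $\E X^2<\infty$ and $Z\sim\mathcal N(0,N)$ is independent of $X$. Let $F$ be the distribution function of $Y$ and $\Lambda:=\Phi^{-1}\circ F$. Then $\Lambda(Y)\sim\mathcal N(0,1)$, $0<\Lambda'\le N^{-1/2}$, and
\begin{align*}
\E[Z\Lambda(Y)]&=N\,\E\Lambda'(Y),\\
\E\log\Lambda'(Y)&=\tfrac12\log(2\pi e)-h(Y).
\end{align*}
\end{Lemma}
\begin{proof}
The density of $Y$ is $F'=\phi(\Lambda)\Lambda'$, which gives the last identity. The function $\phi\circ\Phi^{-1}$ is concave, and $F(y)=\E\,\Phi((y-X)/\sqrt N)$. By Jensen's inequality,
\[
\sqrt N\,F'(y)=\E\,\phi\big((y-X)/\sqrt N\big)\le\phi(\Lambda(y)).
\]
This bounds $\Lambda'$. The first identity is Gaussian integration by parts.
\end{proof}

\begin{Lemma}\label{lem:couple}
Let $A$ and $B$ be random vectors in $\mathbb R^n$ with finite second moments and finite differential entropies. For each $\delta\in[0,1)$ they have a coupling with $I(A;B)\le-\frac n2\log(1-\delta^2)$ and
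\begin{equation}
\sum_{t=1}^n\Cov(A_t,B_t)\ge\frac{n\delta}{2\pi e}\exp\Big(\frac{h(A)+h(B)}{n}\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Let $(G_t,G_t')$ be i.i.d.\ pairs of standard normal variables with correlation $\delta$. Generate $A$ forward in time: $A_t$ is the $\Phi(G_t)$-quantile of its conditional law given $A^{t-1}$. Generate $B$ backward in time: $B_t$ is the $\Phi(G'_t)$-quantile of its conditional law given $B_{t+1}^n$. The bound on $I(A;B)$ follows by data processing.

The three objects $G^{t-1}$, $(G_t,G_t')$ and $(G'_{t+1},\ldots,G'_n)$ are independent. Hence $\Cov(A_t,B_t)$ is the mean of the conditional covariance given the first and the third. Given these, $A_t=f(G_t)$ and $B_t=g(G_t')$ with $f,g$ nondecreasing.

Let $\psi_\rho$ be the standard bivariate normal density with correlation $\rho$. It is the $\rho$-derivative of the corresponding distribution function. Hoeffding's covariance identity therefore gives
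\begin{align*}
\Cov(f,g)&=\int_0^\delta\!\!\iint\psi_\rho(u,v)\,df(u)\,dg(v)\,d\rho\\
&\ge\delta\exp\big(\E\log f'(G_t)+\E\log g'(G_t')\big),
\end{align*}
where we dropped the singular parts of $df,dg$ and used Jensen's inequality. If $p$ is the density of $f(G_t)$, then $p(f(u))f'(u)=\phi(u)$ almost everywhere. So $\E\log f'(G_t)=h(f(G_t))-\frac12\log(2\pi e)$, and likewise for $g$. Average over the conditioning and over $t$ by Jensen's inequality, and apply the chain rule to $h(A)$ and $h(B)$.
\end{proof}

\subsection{The converse}
By symmetry take $(j,k)=(1,2)$, and write $w:=w_2$. Fix a sequence of codes of rates $R$ with vanishing error probability.

\textit{1) Parameters:} Fano's inequality and the power constraint give
\begin{equation}\label{eq:fano}
\tfrac1nh(Y_1^n|M_1)\le\tfrac12\log\big(2\pi e(s+N_1)\big)+o(1).
\end{equation}
The left side is at least $\frac12\log(2\pi eN_1)$, so $s\ge0$. The numbers $s$ and $w$ will enter only through \eqref{eq:fano} and \eqref{eq:room} below. Both inequalities remain true if $s$ is increased and $w$ is decreased. By continuity of $\Gamma$ we may thus assume $s>0$ and $w<1$. Put
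\begin{align*}
\delta&:=\frac{w\sqrt{g_1g_2}}{\Gamma-w^2},& b&:=\delta w\sqrt{N_1N_2},\\
\tau_0&:=(s+N_1)^{-1/2},& c&:=(N_1-b)\tau_0 .
\end{align*}
By \eqref{eq:range}, $\Gamma-w^2>\max\{g_1,g_2\}$. Hence $\delta<1$, $b<N_1$ and $0<c<\sqrt{N_1}$. Let $\sigma^2:=N_1+N_2-2b-c^2$. Direct computation and \eqref{eq:Gamma} give
\begin{align}
\frac{(s+N_1)\sigma^2}{N_1N_2}&=1+g_1+g_2-2\delta w\sqrt{g_1g_2}-\delta^2w^2\nonumber\\
&=\Gamma(1-\delta^2).\label{eq:sigma}
\end{align}
In particular, $\sigma^2>0$.

\textit{2) A predictor of $Y_{2,t}$:} Apply Lemma~\ref{lem:gauss} to $Y_{1,t}$, conditionally on $(M_1,Y_1^{t-1})$, and call the resulting map $\Lambda_t$. Define
\[
\hat Y_t:=Y_{1,t}-c\Lambda_t(Y_{1,t}),\qquad\tau_t:=\Lambda_t'(Y_{1,t}).
\]
The slope of $\hat Y_t$ in $Y_{1,t}$ is $1-c\tau_t\ge1-c/\sqrt{N_1}>0$. Write $\langle f(\tau)\rangle:=\frac1n\sum_t\E f(\tau_t)$. Since $Y_{2,t}-\hat Y_t=Z_{2,t}-Z_{1,t}+c\Lambda_t(Y_{1,t})$, Lemma~\ref{lem:gauss} and \eqref{eq:fano} give
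\begin{align}
\tfrac1n\E\|Y_2^n-\hat Y^n\|^2&=N_1+N_2+c^2-2cN_1\langle\tau\rangle,\label{eq:mse}\\
\langle\log\tau\rangle&\ge\log\tau_0-o(1).\label{eq:logtau}
\end{align}

\textit{3) Conditional independence:} Suppose $r_2<\infty$. We construct a random variable $\Theta$ that contains $(M,\hat M_2)$ and has three properties. First, $Y_1^n$ and $Y_2^n$ are independent given $\Theta$. Second, $X_t$ is a function of $(\Theta,Y_1^{t-1})$. Third,
\begin{equation}\label{eq:room}
\frac1{2\pi e}\exp\Big(\frac{h(Y_1^n,Y_2^n|\Theta)}{n}\Big)\ge w\sqrt{N_1N_2}-o(1).
\end{equation}

If the minimum in \eqref{eq:w} equals $r_1$, take $\Theta=(M,\hat M_2,V_1^n,V_2^n)$. Given $M$, the outputs have density
\begin{equation}\label{eq:dens}
\prod_t\phi_{N_1}(y_{1,t}-x_t)\,\phi_{N_2}(y_{2,t}-x_t),
\end{equation}
where $x_t$ is the input that the encoder computes from the past outputs. Fixing $\Theta$ restricts the outputs to a product set on which $x^n$ is constant. This gives the first two properties. The density \eqref{eq:dens} has entropy $n\log(2\pi e\sqrt{N_1N_2})$. Further conditioning on $(\hat M_2,V_1^n,V_2^n)$ lowers it by at most $n(r_1+r_2)+o(n)$, by Fano's inequality. This gives \eqref{eq:room}.

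Otherwise, split $Z_{2,t}=Z'_t+Z''_t$ into independent Gaussian parts of variances $\theta N_2$ and $(1-\theta)N_2$. Let $U_t:=X_t+Z'_t$ and $\Theta=(M,\hat M_2,V_2^n,U^n)$. Given $M$, the triple $(Y_1^n,U^n,Y_2^n)$ has density
\[
\prod_t\phi_{N_1}(y_{1,t}-x_t)\,\phi_{\theta N_2}(u_t-x_t)\,\phi_{(1-\theta)N_2}(y_{2,t}-u_t).
\]
Once $\Theta$ is fixed, $x_t$ depends only on $y_1^{t-1}$, so this density factors. Conditioning on $(\hat M_2,V_2^n)$ lowers its entropy by at most $nr_2+o(n)$. Conditioning on $U^n$ lowers it by at most $\frac n2\log(2\pi e(P+\theta N_2))$. With $\gamma:=P/N_2$, the left side of \eqref{eq:room} is thus at least
\[
e^{-r_2}\sqrt{N_1N_2\,\frac{\theta(1-\theta)}{\gamma+\theta}}-o(1).
\]
For $\theta=\sqrt{\gamma(1+\gamma)}-\gamma$, the fraction equals $(\sqrt{1+\gamma}-\sqrt\gamma)^2=e^{-2\arsinh\sqrt\gamma}$. This gives \eqref{eq:room}.

\textit{4) A new joint law:} Let $\Delta_t:=\hat Y_t/\sigma^2-X_t/N_2$. Given $\Theta$, the map from $Y_1^n$ to $\Delta^n$ is a triangular bijection with diagonal derivatives $(1-c\tau_t)/\sigma^2$. So
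\[
h(\Delta^n|\Theta)=h(Y_1^n|\Theta)+n\langle\log(1-c\tau)\rangle-n\log\sigma^2 .
\]
For each value of $\Theta$, couple $\Delta^n$ and $Y_2^n$ by the construction of Lemma~\ref{lem:couple}. This turns the true law $\mathbb P$ of $(\Theta,Y_1^n,Y_2^n)$ into a law $\mathbb P'$, with expectation $\E'$. The two laws agree on $(\Theta,Y_1^n)$ and on $(\Theta,Y_2^n)$. Since the outputs are conditionally independent under $\mathbb P$,
\begin{equation}\label{eq:KL}
D(\mathbb P'\|\mathbb P)\le-\tfrac n2\log(1-\delta^2).
\end{equation}
By Jensen's inequality over $\Theta$ and by \eqref{eq:room},
\begin{equation}\label{eq:gain}
\frac1n(\E'-\E)\sum_t\Delta_tY_{2,t}\ge\frac{b}{\sigma^2}\,e^{\langle\log(1-c\tau)\rangle}-o(1).
\end{equation}
If $r_2=\infty$, then $\delta=b=0$, and \eqref{eq:KL} and \eqref{eq:gain} hold with $\mathbb P'=\mathbb P$.

\textit{5) Change of measure:} Let
\[
q(m_2|y_2^n):=\tfrac12\,\mathbf 1\{m_2=\hat m_2(y_2^n)\}+\tfrac1{2|\mathcal M_2|},
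\]
let $p(y_1^n|m_1)$ be the true conditional density of $Y_1^n$, and define
\[
\ell:=\log\frac{|\mathcal M_2|^{-1}\prod_t\phi_{N_1}(Y_{1,t}-X_t)\,\phi_{N_2}(Y_{2,t}-X_t)}
{p(Y_1^n|M_1)\,q(M_2|Y_2^n)\prod_t\phi_{\sigma^2}(Y_{2,t}-\hat Y_t)} .
\]
The numerator is the true density of $(M_2,Y_1^n,Y_2^n)$ given $M_1$, and the denominator is another probability density. So $\E e^{-\ell}\le1$. The variational formula for relative entropy then gives
\begin{equation}\label{eq:DV}
\E'\ell\ge-D(\mathbb P'\|\mathbb P).
\end{equation}
The error probability vanishes, so $-\E\log q=o(n)$. With \eqref{eq:fano} this gives
\[
\frac{\E\ell}n\le-R_2+\frac12\log\frac{(s+N_1)\sigma^2}{eN_1N_2}+\frac{\E\|Y_2^n-\hat Y^n\|^2}{2n\sigma^2}+o(1).
\]
Expanding the squares shows that $\ell+\sum_t\Delta_tY_{2,t}$ is a function of $(\Theta,Y_1^n)$ plus a function of $(\Theta,Y_2^n)$. It has the same mean under both laws. Combining \eqref{eq:sigma}, \eqref{eq:mse} and \eqref{eq:KL}--\eqref{eq:DV}, we obtain
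\begin{equation}\label{eq:almost}
R_2\le\tfrac12\log\Gamma+\frac{N_1+N_2+c^2-2\Xi-\sigma^2}{2\sigma^2}+o(1),
\end{equation}
where $\Xi:=cN_1\langle\tau\rangle+b\,e^{\langle\log(1-c\tau)\rangle}$.

\textit{6) Evaluation:} Let $\kappa:=1-c\tau_0$ and
\[
u(\tau):=cN_1\tau+b\kappa\log(1-c\tau)-c^2\log\tau .
\]
On $(0,N_1^{-1/2}]$, the derivative $u'$ has the sign of
\[
-cN_1\tau^2+(N_1-b\kappa+c^2)\tau-c .
\]
The roots of this quadratic are $\tau_0<N_1^{-1/2}$ and $1/(N_1\tau_0)>N_1^{-1/2}$. So $u$ is smallest at $\tau_0$ on this interval, which contains every $\tau_t$ by Lemma~\ref{lem:gauss}. Using $e^x\ge\kappa(1+x-\log\kappa)$ and \eqref{eq:logtau},
\begin{align*}
\Xi&\ge\langle u(\tau)\rangle+c^2\langle\log\tau\rangle+b\kappa(1-\log\kappa)\\
&\ge cN_1\tau_0+b\kappa-o(1)=b+c^2-o(1).
\end{align*}
The fraction in \eqref{eq:almost} is therefore at most $o(1)$, and $e^{2R_2}\le\Gamma$ follows. \hfill$\square$

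\section{Proof of Theorem \ref{th:inner}}\label{sec:inner}
We first reduce rate-limited feedback to perfect feedback over a noisier channel (Section~\ref{sub:red}). We then build a linear strategy (Section~\ref{sub:lin}) and a scheme that achieves $\CEnh$ with perfect feedback (Section~\ref{sub:sch}).

\subsection{Reduction to perfect feedback}\label{sub:red}
We use the strong functional representation lemma \cite{li}. If $I:=I(A;W)<\infty$, then $W$ can be realized as a function of $A$ and of some $\Omega$ independent of $A$, with $H(W|\Omega)\le I+\log(I+1)+4$. It has the following standard consequence.

\begin{Lemma}\label{lem:sim}
Let $W-A-(B_1,B_2)$ be a Markov chain with $I(A;W)<\infty$. An encoder sees $\nu$ i.i.d.\ copies of $A$, decoder $k$ sees the corresponding copies of $B_k$, and all share randomness. The encoder can generate $W^\nu$, distributed exactly as the output of the memoryless channel $P_{W|A}$. For any $\rho>\max_kI(A;W|B_k)$ it can send an index of rate $\rho$ from which both decoders recover $W^\nu$, with probability tending to one along an arithmetic progression of $\nu$.
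\end{Lemma}
\begin{proof}
Apply the cited lemma to blocks of length $\mu$, with $\Omega$ independent of the sources. Since $I(W^\mu;B_k^\mu|\Omega)\ge\mu I(W;B_k)$,
\[
H(W^\mu|B_k^\mu,\Omega)\le\mu I(A;W|B_k)+O(\log\mu).
\]
Given $\Omega$, the block $W^\mu$ is discrete. Fix a large $\mu$ and use Slepian--Wolf binning over many blocks.
\end{proof}

Choose $Q_k$ slightly larger than $N_k/(e^{2r_k}-1)$, or $Q_k=0$ if $r_k=\infty$. Consider any scheme of fixed length $n$ for the noise variances $N_k+Q_k$, with perfect feedback, shared randomness and average power below $P$. We claim that the rates $I(M_k;\hat M_k)/n$ lie in $\CFB(r_1,r_2)$.

Run $\nu$ copies of the scheme in lockstep. Their messages are the letters of two outer random codewords with i.i.d.\ uniform entries. After step $t$ of all copies, Receiver $k$ applies Lemma~\ref{lem:sim} with fresh shared randomness. Here $A=Y_{k,t}$, the variable $W$ is $A$ plus $\mathcal N(0,Q_k)$ noise, and the only decoder is the transmitter, which knows $X_t$. The required rate is $\frac12\log(1+N_k/Q_k)<r_k$. Both parties then use $W$ as the channel output. If $r_k=\infty$, this step is not needed.

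The transmitter falls silent if it would otherwise exceed the energy $n\nu P$. Except on an event of vanishing probability, the system coincides with $\nu$ independent copies of the given scheme. The outer codes can thus be decoded at rates below $I(M_k;\hat M_k)$. Fixing a good value of the shared randomness proves the claim.

Now $N_k+Q_k$ can be arbitrarily close to $N_k/(1-e^{-2r_k})$, and $\CFB$ is closed. It therefore remains to show the following for arbitrary noise variances, which we again call $N_1,N_2$. If $R\in\CEnh$ has positive coordinates, there are perfect-feedback schemes whose power and rates $I(M_k;\hat M_k)/n$ are arbitrarily close to $P$ and $R_k$.

\subsection{A linear strategy}\label{sub:lin}
Label the receivers so that $R_2\ge R_1$, and put $\alpha:=e^{R_1}$, $a:=e^{R_2-R_1}$ and $N':=\alpha^2N_0$. Let $\beta_k:=N_0/N_k$ and $\bar Z_t:=\beta_1Z_{1,t}+\beta_2Z_{2,t}$. Then
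\[
Z_{k,t}=\bar Z_t+d_kE_t,
\]
where $d_1:=\sqrt{N_1-N_0}$, $d_2:=-\sqrt{N_2-N_0}$, and $E_t$ is white, standard normal and independent of $\bar Z$. The condition $R\in\CEnh$ reads
\begin{subequations}
\begin{align}
P+N_1&\ge\alpha^2(a^2N'+d_1^2),\label{eq:E1}\\
P+N_2&\ge\alpha^2a^2(N'+d_2^2).\label{eq:E2}
\end{align}
\end{subequations}
For $a>1$ define
\[
D:=\max\Big\{d_1,\ |d_2|\sqrt{\tfrac{\alpha^2a^2-1}{\alpha^2-1}}\Big\},\qquad p:=\frac{D/a-d_2a}{D-d_2}.
\]
Since $D>a|d_2|$, we have $0<p<1$. The strategy has two layers $S_t,T_t$, outputs $Y'_{k,t}:=S_t+T_t+Z_{k,t}$, and updates
\begin{subequations}\label{eq:rec}
\begin{align}
S_{t+1}&=\alpha S_t-(\alpha-\alpha^{-1})\big(\beta_1Y'_{1,t}+\beta_2Y'_{2,t}-T_t\big),\\
T_{t+1}&=aT_t-(a-p)Y'_{2,t}.
\end{align}
\end{subequations}
If $a=1$ we set $T_t=0$. The closed-loop poles are $1/\alpha$ and $p$, so the system is stable.

\begin{Lemma}\label{lem:spec}
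In the stationary regime, $P':=\Var(S_t+T_t)\le P$. The spectrum of $Y'_k$ is bounded away from zero, and its geometric mean $\sigma_k^2$ satisfies $\alpha^2\sigma_k^2\le P+N_k$.
\end{Lemma}
\begin{proof}
The process $Z^*:=S+\bar Z$ is $\bar Z$ passed through the all-pass filter $(z-\alpha)/(z-1/\alpha)$. It is white, has variance $N'$, and is independent of $E$. For $a=1$ the lemma follows directly from \eqref{eq:E1} and \eqref{eq:E2}.

Let $a>1$. For real $d$ put $Y^{(d)}:=T+Z^*+dE$, so that $Y'_k=Y^{(d_k)}$. By \eqref{eq:rec} and the choice of $p$,
\begin{align*}
Y^{(d_2)}&=\frac{z-a}{z-p}\,(Z^*+d_2E),\\
Y^{(D)}&=\frac{(z-a)Z^*+D(z-1/a)E}{z-p}.
\end{align*}
Every $Y^{(d)}$ has the same $Z^*$-component, whose spectrum is bounded away from zero. On the unit circle $|z-a|=a|z-1/a|$. So the two spectra above are $a^2(N'+d_2^2)f$ and $(a^2N'+D^2)f$, where $f:=|z-1/a|^2/|z-p|^2$. The function $f$ has geometric mean $1$ and arithmetic mean
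\[
\bar f=1+\frac{(p-1/a)^2}{1-p^2}=\frac{D^2-d_2^2}{D^2-a^2d_2^2}\le\alpha^2,
\]
with equality if $D>d_1$. Thus $\sigma_2^2=a^2(N'+d_2^2)$ and $P'+N_2=\bar f\sigma_2^2$. Now \eqref{eq:E2} gives $P'\le P$ and the claim for Receiver 2.

If $D=d_1$, the claim for Receiver 1 is \eqref{eq:E1}. Otherwise $d_2<d_1<D$. The spectrum of $Y^{(d)}$ is a monic quadratic in $d$. Interpolating between $d_2$ and $D$ shows that $Y'_1$ has spectrum $uf-v$ for some constants $u,v>0$. The geometric mean is superadditive, so $\sigma_1^2+v\le u$. Hence
\[
\alpha^2\sigma_1^2\le\alpha^2u-v=P'+N_1\le P+N_1 .\qedhere
\]
\end{proof}

\subsection{Scheme for perfect feedback}\label{sub:sch}
Fix a small $\eta>0$ and a large integer $L$. Let $q:=\lfloor e^{L(R_1-\eta)}\rfloor$ and $q':=\lceil e^{L(R_2-R_1-\eta)}\rceil$.

\textit{1) One session:} A session has $L$ steps. It carries a symbol $i_1\in\mathbb Z_q$ for Receiver 1, and symbols $i_2\in\mathbb Z_q$ and $i_3\in\{0,\ldots,q'-1\}$ for Receiver 2. Initialize
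\[
S_1=\big((i_1+i_2)\bmod q\big)/q,\qquad T_1=i_3/q',
\]
and send $X_t=S_t+T_t+\xi$. Here $\xi=\pm\sqrt{P-P'}$ has a uniform sign known to all parties, so Receiver $k$ knows $Y'_{k,t}=Y_{k,t}-\xi$. The second moments of $S_t,T_t$ are bounded, and the average power tends to $P$ as $L\to\infty$.

If $a>1$, unrolling \eqref{eq:rec} gives
\[
T_1=a^{-L}T_{L+1}+(a-p)\sum_{t=1}^La^{-t}Y'_{2,t}.
\]
Since $q'a^{-L}\to0$, Receiver 2 recovers $i_3$ with probability tending to one. It then knows every $T_t$. (If $a=1$, then $q'=1$ and there is nothing to recover.) Similarly,
\[
S_1=\alpha^{-L}S_{L+1}+\gamma_1+\gamma_2,
\]
where
\begin{align*}
\gamma_1&:=(\alpha-\alpha^{-1})\textstyle\sum_t\alpha^{-t}\beta_1Y'_{1,t},\\
\gamma_2&:=(\alpha-\alpha^{-1})\textstyle\sum_t\alpha^{-t}(\beta_2Y'_{2,t}-T_t).
\end{align*}
Receiver $k$ can compute $\gamma_k$.

After the session, the transmitter rounds $4q(i_1/q-\gamma_1)$ to the nearest integer and reduces it modulo $4q$. Call the result $J$. Modulo $1$, and up to an error of $1/(8q)$,
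\[
\frac{i_1}{q}\equiv\gamma_1+\frac J{4q},\qquad\frac{i_2}q\equiv\gamma_2-\frac J{4q}+\alpha^{-L}S_{L+1}.
\]
We have $q\alpha^{-L}\to0$. So the single index $J$ lets both receivers decode, with an error probability $\epsilon_L\to0$. It remains to deliver $J$ without spending additional power.

\textit{2) Codebook generation:} There are $B+1$ blocks, each consisting of $m$ parallel sessions. The last block carries dummy symbols. For each block and each element of $\mathbb Z_{4q}^m$, draw $L$ independent uniformly distributed orthogonal $m\times m$ matrices $O_1,\ldots,O_L$.

\textit{3) Transmitter:} The $m$ indices $J$ of the previous block select $(O_1,\ldots,O_L)$; the first block uses a fixed selection. At step $t$ the transmitter multiplies the vector of the $m$ session inputs by $O_t$ and sends it. It multiplies the fed-back vectors by $O_t^{\mathsf T}$. The noise is rotation invariant, so the $m$ sessions behave as i.i.d.\ copies of the session above.

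\textit{4) Receivers:} For each candidate in $\mathbb Z_{4q}^m$, Receiver $k$ undoes the corresponding rotations, normalizes the $L$ resulting vectors to unit length, and computes their Gram determinant. It selects the unique candidate whose determinant is at most $d_*:=e^{-L(2R_1-\eta)}$. This gives it the session outputs of the current block and the indices $J$ of the previous block.

\textit{5) Analysis:} Let $K$ be the second-moment matrix of $(Y_{k,1},\ldots,Y_{k,L})$ in one session. As $m\to\infty$, the determinant of the true candidate tends in probability to $\det K/\prod_tK_{tt}$.

The diagonal entries $K_{tt}$ tend to $P+N_k$ as $t\to\infty$. Also, $K$ is dominated by the Toeplitz covariance matrix of the stationary process $Y'_k$ plus the contribution of $(S_1,T_1,\xi)$. This contribution has rank at most three and trace $O(L)$. The Toeplitz eigenvalues are bounded away from zero, so it changes the log-determinant by $O(\log L)$. By Szeg\H{o}'s theorem and Lemma~\ref{lem:spec},
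\[
\limsup_{L\to\infty}\frac1L\log\frac{\det K}{\prod_tK_{tt}}\le\log\frac{\sigma_k^2}{P+N_k}\le-2R_1 .
\]
For large fixed $L$, the true candidate thus passes the test with probability tending to one.

For a false candidate the $L$ unit vectors are independent and uniform on the sphere. By Gram--Schmidt, their Gram determinant is a product of independent $\mathrm{Beta}(\frac{m-t+1}2,\frac{t-1}2)$ variables, $t=2,\ldots,L$. The moment of order $-(m-L)/2$ of the $t$-th factor is $O(m^{(t-1)/2})$. By Markov's inequality and the union bound, some false candidate passes with probability at most
\[
O(m^{L^2})\,(4q)^m\,d_*^{(m-L)/2}.
\]
This tends to zero as $m\to\infty$, because $4q\sqrt{d_*}\le4e^{-L\eta/2}<1$ for large $L$.

The symbols of each session are therefore decoded with error probability at most $\epsilon_L+o(1)$. Apply Fano's inequality to each of the $Bm$ independent sessions. Let $m\to\infty$, then $B,L\to\infty$, and finally $\eta\to0$. The rates $I(M_k;\hat M_k)/((B+1)mL)$ approach $R_k$, as required. \hfill$\square$

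\section{Proof of Theorem \ref{th:large}}\label{sec:large}
Both upper bounds follow from Corollary~\ref{cor:scale}. For the lower bounds, note that $w_k\ge e^{-r_k}e^{-\arsinh\sqrt{P/N_k}}$.

\textit{1) Sum-capacity:} The functions $\Pi_1$ and $\Pi_2$ agree on the curve
\[
(N_1-N_0)(e^{2R_1}-1)=(N_2-N_0)(e^{2R_2}-1),
\]
along which they grow from $0$ to $\infty$. Let $R^*$ be the point where both equal $P$. Their gradients there have the form $(u+v_1,u)$ and $(u,u+v_2)$ with $u,v_1,v_2>0$. The weights $\mu_j:=[v_j(1+u/v_1+u/v_2)]^{-1}$ combine these gradients into $(1,1)$. By convexity, every $R$ satisfies
\begin{equation}\label{eq:kink}
R_1^*+R_2^*-R_1-R_2\ge\sum_{j=1}^2\mu_j\big(P-\Pi_j(R)\big).
\end{equation}
Hence $C_\Sigma(\infty,\infty)=R_1^*+R_2^*$. At the single-user point with $R_j=C_j$ we have $\Pi_j=P$ and $\Pi_k=PN_0/N_j<P$. So \eqref{eq:kink} also shows that
\[
2\epsilon:=C_\Sigma(\infty,\infty)-\max_kC_k>0 .
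\]

Let $R\in\CFB(r_1,r_2)$. If some $R_k<\epsilon$, then $R_1+R_2\le C_j+\epsilon\le C_\Sigma(\infty,\infty)-\epsilon$. Otherwise, Corollary~\ref{cor:power} shows that the right side of \eqref{eq:kink} is at least a positive constant times $w_1^2+w_2^2$. In both cases the loss is at least a positive constant times $e^{-2\min\{r_1,r_2\}}$.

\textit{2) Boundary points:} Choose $j$ with $\Pi_j(R)=P$, and write $\lambda=\lambda(r)$. If $\lambda<1/2$, there is nothing to prove. Otherwise Corollary~\ref{cor:power} bounds $P-\Pi_j(\lambda R)$ from below by a positive constant times $e^{-2r}$. Since $\Pi_j$ is smooth, the same quantity is at most a constant times $1-\lambda$. \hfill$\square$

\section{Proof of Theorem \ref{th:small}}\label{sec:small}
\subsection{Upper bounds}
Assume $N_2\le N_1$, and use Theorem~\ref{th:outer} with $(j,k)=(1,2)$. Put $x:=\Gamma-1-g_2\ge0$ and $u:=1-w_2^2\le2(r_1+r_2)$. Equation \eqref{eq:Gamma} becomes
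\[
x^2+x(g_2-g_1+u)=u\,g_1(1+g_2).
\]
Since $g_i\le P/N_i$, we get $x=O(\sqrt u)$ uniformly in $s$. If $N_2<N_1$, we also get $x\le u(1+g_2)N_2/(N_1-N_2)=O(u)$. Both upper bounds now follow from
\begin{align*}
e^{2(R_1+R_2)}&\le\frac{P+N_1}{s+N_1}\Big(1+\frac s{N_2}+x\Big)\\
&\le1+\frac P{N_2}+x\Big(1+\frac P{N_1}\Big).
\end{align*}

\subsection{Lower bounds}
By time-sharing, $C_\Sigma(r,r)$ is concave in $r$. By Section~\ref{sec:large}, it exceeds $C_\Sigma(0,0)$ for some finite $r$. This gives the linear lower bound in Statement 2).

For Statement 1), assume without loss of generality that $r_1\ge r_2$. We use only the link from Receiver 1. The idea is to decide after the transmission which parts of it are described to both receivers.

Both marginal channels have the same capacity $C$; let $X$ achieve it. Let $\tilde X$ be the output of a test channel with input $X$ and $I(X;\tilde X)<\infty$. The posterior density $p(\tilde x|y)$ is the same for both receivers, and so is $\iota:=I(X;\tilde X|Y_k)$. Define
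\begin{equation}\label{eq:theta}
\vartheta(y):=\E\Big[\log\frac{p(\tilde X|Y_1)}{p(\tilde X|Y_2)}\,\Big|\,Y_1=y\Big].
\end{equation}
Then $\E\vartheta(Y_1)=0$. We need
\begin{equation}\label{eq:var}
0<\Var\vartheta(Y_1)<\infty .
\end{equation}
For the Gaussian BC, take $X\sim\mathcal N(0,P)$ and let $\tilde X$ be $X$ plus independent standard normal noise. Then
\[
\vartheta(y)=\frac{\varrho^2}2\Big(\frac{y^2}{P+N_1}-1\Big),
\]
where $\varrho$ is the correlation coefficient of $Y_1$ and $\tilde X-\E[\tilde X|Y_2]$. Their covariance is $PN_1/(P+N_1)>0$, so \eqref{eq:var} holds.

\textit{1) First phase:} Let $L:=\lceil(\log2)/r_1\rceil$. The transmitter sends $2\nu$ groups of $L$ symbols. The odd groups carry an i.i.d.\ random codeword for $M_1$, and the even groups carry one for $M_2$, with the usual vanishing back-off in power. Boldface letters denote one group. After each group, Receiver 1 feeds back the bit
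\[
V:=\mathbf 1\Big\{\sum_{t=1}^L\vartheta(Y_{1,t})>0\Big\}.
\]
This meets the feedback-rate constraint.

\textit{2) Second phase:} For each pair of consecutive groups, let $W$ contain the two feedback bits. It also contains $\tilde{\mathbf X}$ for the odd group if that group has $V=0$, and $\tilde{\mathbf X}$ for the even group if that group has $V=1$. The transmitter conveys $W^\nu$ to both receivers by Lemma~\ref{lem:sim}, with their first-phase outputs as side information. The rate needed per pair of groups is at most
\[
2\log2+\max_kI(\mathbf X;\tilde{\mathbf X}|\mathbf Y_k,V)\le2\log2+L\iota,
\]
because $\tilde{\mathbf X}-\mathbf X-(\mathbf Y_k,V)$ is a Markov chain. The index is sent as a common message at a rate close to $C$.

\textit{3) Analysis:} Receiver $k$ decodes from its outputs and $W^\nu$, which together form a memoryless channel over the pairs of groups. Let $\pi:=\Pr(V=1)$. Per pair, the two receivers can decode at least
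\begin{align*}
&LC+(1-\pi)\,I(\mathbf X;\tilde{\mathbf X}|\mathbf Y_1,V=0)\quad\text{and}\\
&LC+\pi\,I(\mathbf X;\tilde{\mathbf X}|\mathbf Y_2,V=1)
\end{align*}
nats, respectively. Since $V$ is a function of $\mathbf Y_1$, we have $I(\mathbf X;\tilde{\mathbf X}|\mathbf Y_1,V)=L\iota$. The two amounts thus add up to $2LC+L\iota+G$, where
\[
G:=\pi\big[h(\tilde{\mathbf X}|\mathbf Y_2,V=1)-h(\tilde{\mathbf X}|\mathbf Y_1,V=1)\big].
\]
Given $V=1$, the posterior density at Receiver 1 is still $p(\tilde{\mathbf x}|\mathbf y_1)$. At Receiver 2 it is at most $p(\tilde{\mathbf x}|\mathbf y_2)/\Pr(V=1|\mathbf y_2)$. Using $z\log z\ge-1/e$,
\[
G\ge\E\Big[\max\Big\{0,\sum_{t=1}^L\vartheta(Y_{1,t})\Big\}\Big]-\frac1e .
\]
By \eqref{eq:var} and the central limit theorem, the expectation is asymptotic to a positive constant times $\sqrt L$.

Each pair of groups takes $2L+(L\iota+2\log2)/C$ channel uses in total. The achievable sum-rate is therefore at least
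\[
C+\frac{G-2\log2}{2L+(L\iota+2\log2)/C}.
\]
For large $L$, this exceeds $C$ by a positive constant times $L^{-1/2}$. Fixing a good value of the shared randomness and using $r_1\ge(r_1+r_2)/2$ completes the proof. \hfill$\square$

\section{Extension: Binary Symmetric BCs}
The square-root scheme uses only the equality of the marginal channels and condition \eqref{eq:var}. It thus applies to the binary symmetric BC with independent noises and equal crossover probabilities $\varepsilon\in(0,1/2)$, with entropies in place of differential entropies. This is the case left out of \cite[Corollary~2]{wu13}.

Take $X$ uniform, and let $\tilde X$ be $X$ times an independent Bernoulli-$\beta$ variable. Given $Y_1\ne Y_2$, the input is uniform. Hence
\begin{align*}
\frac{\vartheta(1)}{2\varepsilon(1-\varepsilon)}
&=\frac\beta2\log\frac{1-\varepsilon}\varepsilon+\Big(1-\frac\beta2\Big)\log\frac{1-\beta(1-\varepsilon)}{1-\beta\varepsilon}\\
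&=\beta\Big[\frac12\log\frac{1-\varepsilon}{\varepsilon}-(1-2\varepsilon)\Big]+O(\beta^2).
\end{align*}
The bracket is positive, so \eqref{eq:var} holds for small $\beta$. On this channel, feedback of small rate $r$ from one receiver therefore increases the sum-capacity by at least a positive constant times $\sqrt r$. We do not prove a matching upper bound for this channel.

\end{document}
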